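# Which Binary Decompositions Can Be Boosted with Bandit Feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of one of $K\ge3$ labels from bandit feedback, when an output code splits the task into binary problems. Chen, Lin and Lu showed that boosting is possible for the one-versus-rest code. We determine how far that choice can be relaxed.

Suppose each binary problem has a hypothesis with advantage $\gamma$ and an online learner with regret $R\sqrt n$ against it after $n$ unit-weight updates. Every code then has a critical advantage $\gamma^*$, computable by linear programming. For $\gamma>\gamma^*$, a simple booster makes a number of mistakes that is independent of the horizon. For $\gamma\le\gamma^*$, every black-box booster limited to $\frac14e^{R^2/128}$ updates can be forced to make $\Omega(R\sqrt T)$ mistakes in $T\ge R^2$ rounds.

The threshold ties bandit boosting to group testing. For $\gamma\le1/15$, the shortest code with $\gamma^*<\gamma$ has exactly $K$ columns when $K\le1/(4\gamma^2)$, and the constant $1/4$ is asymptotically best possible. For larger $K$, its length is $\gamma^{-2}\log K$ up to a factor $O(\log(1/\gamma))$. With full information, $\lceil\log_2K\rceil$ columns suffice at every advantage.

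## 1. Introduction

A system that recommends one item out of many usually finds out only whether that item was the right one. The multiclass bandit problem models this situation (Kakade et al., 2008). Since good online binary learners are plentiful, it is natural to build bandit learners from them. Chen, Lin and Lu (2014) did so by boosting. They reach error rate $\varepsilon$ after $\tilde O(K^6/(\varepsilon\gamma)^4)$ examples, given weak learners with advantage of order $\gamma$ on the $K$ one-versus-rest problems.

They adopted the one-versus-rest decomposition for simplicity. With full information it is indeed one option among many: any output code that distinguishes the labels can be used, including codes of logarithmic length (Dietterich & Bakiri, 1995; Allwein et al., 2000). This suggests replacing the $K$ binary problems by far fewer, or by easier ones such as pairwise comparisons. We ask when this can be done.

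Later work sets the standard that such a replacement should meet. Beygelzimer et al. (2015) found near-optimal online boosters for full information. Zhang et al. (2019) boosted multiclass weak learners from bandit feedback at the cost of $\tilde O(\sqrt T)$ extra mistakes, and took their lower bound from the full-information setting. Beygelzimer et al. (2019) showed that one-versus-rest Perceptrons avoid the $\sqrt T$ term altogether. They make $O(K^2/\gamma^2)$ mistakes when each class has a unit-norm separator with margin $\gamma$. The same authors gave superpolynomial finite bounds under ordinary multiclass separability, and a lower bound for algorithms that ignore their incorrect rounds. To our knowledge, it was not known which other codes admit efficient boosting with a horizon-free bound, or how short they can be.

Our first result answers the first question for no-regret weak learners, the kind from which Chen et al. derive their assumption. For each fixed code, the optimal expected number of mistakes is

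$$\min\left\{T,\ \frac{R\sqrt T}{\gamma},\ \frac{R^2}{(\gamma-\gamma^*)_+^2}\right\}\tag{1}$$

up to factors depending only on the code and an additive constant. This holds for black-box boosters whose update budget is at least one per column per round and at most exponential in a small multiple of $R^2/\gamma^2$ (Corollary 1). The threshold $\gamma^*$ is zero only if the code contains every one-versus-rest column. It is about $1/3$ for large Hadamard codes, and it is $1-2/K$ for the one-versus-one code. Deleting a single column from one-versus-rest also raises it to $1-2/K$.

Our second result concerns the shortest code whose threshold lies below a given $\gamma\le1/15$. Up to $1/(4\gamma^2)$ labels, not one of the $K$ binary problems can be saved. Beyond that point, $\Omega(\gamma^{-2}\log K/\log(1/\gamma))$ problems are necessary and $O(\gamma^{-2}\log K)$ suffice (Theorem 3). Codes of the latter length achieve $O(KR^2/\gamma^2)$ mistakes. For $R\ge6\gamma$, this is optimal among all codes and beats one-versus-rest by a factor of order $K$ (Theorem 4).

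Group testing has been used before in multilabel learning, where the defective items are the labels present in an example (Ubaru & Mazumdar, 2017). Here each example has one label. The need for a group-testing design comes from the feedback, and $1/\gamma$ plays the role of the number of defectives.

Like the boosting lower bounds of Beygelzimer et al. (2015), our main lower bound uses weak learners built for the purpose. It limits general reductions and does not apply to algorithms that exploit a particular hypothesis class. Within that scope the booster is very free: it may copy learners, replay examples, invent labels and compute without limit. Wu (2026) proves a $\sqrt T$ oracle lower bound of similar form for a different problem, transductive learning with full information.

## 2. Boosting with different decompositions

In round $t=1,\dots,T$, the booster receives $x_t\in\mathcal X$, predicts $\hat y_t\in[K]$ and learns whether $\hat y_t=y_t$. The sequence of examples is fixed in advance, and the booster may randomize.

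A *code* is a matrix $M\in\{-1,0,1\}^{K\times L}$. Column $j$ defines a binary problem in which $x_t$ has label $M_{y_tj}$, and examples with label $0$ are omitted. The column *separates* $a$ and $b$ if $M_{aj}M_{bj}=-1$. We require every two labels to be separated by some column. A column is *private* to $a$ if it separates $a$ from all other labels. The one-versus-rest code consists of one private column per label.

After a wrong prediction $a$, the booster knows the binary label in a column private to $a$. In any other column it does not. The following quantity measures how well a mixture of columns can imitate a private one. For a distribution $\lambda$ on columns, define the *overlap*

$$o_\lambda(a,b)=\lambda\{j:\ j\text{ does not separate }a\text{ and }b\},$$

and let

$$p(M)=\max_a\min_\lambda\max_{b\ne a}o_\lambda(a,b),\qquad \gamma^*(M)=\frac{p(M)}{2-p(M)}.\tag{2}$$

The uniform distribution gives $p(M)\le1-1/L$, so $\gamma^*(M)<1$. Also, $\gamma^*(M)=0$ exactly when every label has a private column.

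Suppose all overlaps of $a$ are below $1$, and a column of mass $x$ separates $a$ from no label. Removing it and renormalizing changes each overlap $o$ to $(o-x)/(1-x)\le o$. We call this *pruning*. In particular, we may assume that a distribution chosen for $a$ is supported on columns with $M_{aj}\ne0$.

*Table 1. Critical advantages of standard codes.*

| Code | $L$ | $1-p(M)$ | $\gamma^*(M)$ |
|---|---|---|---|
| One-versus-rest | $K$ | $1$ | $0$ |
| One-versus-rest, one column deleted | $K-1$ | $1/(K-1)$ | $1-2/K$ |
| One-versus-one | $\binom K2$ | $1/(K-1)$ | $1-2/K$ |
| Hadamard | $K-1$ | $K/(2K-2)$ | $(K-2)/(3K-2)$ |
| Binary digits, $K=2^D$ | $D$ | $1/D$ | $(D-1)/(D+1)$ |

To verify the last four rows, take a label $a$ without a private column. The uniform distribution on its nonzero columns attains the stated value. No distribution does better, because each column separates $a$ from at most a fraction $1-p(M)$ of the other labels. In the last row, count only the $D$ labels at Hamming distance one from $a$.

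We write $x_+=\max\{x,0\}$ and read a positive number divided by zero as $+\infty$.

## 3. Online weak learners

The weak learner for column $j$ is a deterministic procedure that maintains a hypothesis $\mathcal X\to[-1,1]$. An *update* is a pair $(z,u)\in\mathcal X\times\mathbb R$. It stands for the instance $z$ with label $\operatorname{sign}(u)$ and weight $|u|$.

The basic example is projected online gradient ascent. Consider a compact convex set of diameter at most $D$, and linear rewards whose gradients have norms at most $|u_1|,|u_2|,\dots$. With step sizes $D/(2\sum_{i\le s}u_i^2)^{1/2}$, and zero weights skipped, the regret is at most

$$D\Big(2\sum_su_s^2\Big)^{1/2}\tag{3}$$

(Zinkevich, 2003; Streeter & McMahan, 2010). Chen et al. (2014, Section 3) obtain their weak learners by combining a bound of this form with an offline hypothesis that has positive advantage. We take these two ingredients as our assumption.

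**Assumption 1.** *Let $0<\gamma\le1$ and $R>0$. For each column $j$ there is a function $f_j:\mathcal X\to[-1,1]$ with the following properties.*

*(a) $M_{y_tj}f_j(x_t)\ge\gamma$ whenever $M_{y_tj}\ne0$.*

*(b) For every finite sequence of updates $(z_s,u_s)$, if $h_s$ is the hypothesis of the learner for column $j$ just before update $s$, then*

$$\sum_su_s\big(f_j(z_s)-h_s(z_s)\big)\le R\Big(\sum_su_s^2\Big)^{1/2}.\tag{4}$$

**Lemma 1.** *Let $\mathcal X$ be the unit ball of $\mathbb R^d$. Suppose that for every column and every distribution on its binary examples, some linear function $h$ of norm at most one has advantage $\mathbb E[y\,h(x)]\ge\gamma$. Then gradient ascent satisfies Assumption 1 with $R=2\sqrt2$.*

*Proof.* By the minimax theorem, each column has a single such function with advantage at least $\gamma$ on all of its examples. This gives (a), and (3) gives (b). □

The assumption does not require linear learners, and $R$ should be read as the complexity of the base class. Note also that (4) holds even when the labels in the updates are wrong. Our algorithm relies on this.

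A *black-box booster* knows $M,\gamma,R$ and $T$, but it does not know the $f_j$ or the learners' programs. It may create, duplicate and reset copies of the learners. It may evaluate their hypotheses anywhere and issue arbitrary updates. Its *budget* $Q$ is a hard cap on the total number of updates, and all other operations are free.

## 4. A bandit booster for any code

We use two copies of each weak learner. The *decoding* copies propose a label, and the *checking* copies decide whether to trust it. Exploring only when no label is endorsed follows Beygelzimer et al. (2019), and the decoder is the Hamming decoder of Allwein et al. (2000) with weights.

Fix a distribution $\mu$ on columns such that the columns separating any two given labels have mass at least $\rho>0$. The uniform distribution gives $\rho\ge1/L$. Fix also distributions $\lambda_a$ and a number $p<1$ with $o_{\lambda_a}(a,b)\le p$ for all $b\ne a$. Define

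$$\Delta=\frac{(2-p)\gamma-p}{2},\qquad\Lambda=L\max_a\|\lambda_a\|_2^2,\qquad\phi_a(v)=\sum_j\lambda_{aj}M_{aj}v_j-\gamma+\Delta .$$

Write $f(x)=(f_1(x),\dots,f_L(x))$.

**Claim 1.** *If $y_t=a$, then $\phi_a(f(x_t))\ge\Delta$. Otherwise $\phi_a(f(x_t))\le-\Delta$.*

*Proof.* The first statement follows from (a). If $y_t=b\ne a$, then $M_{aj}f_j(x_t)$ is at most $-\gamma$ on columns separating $a$ and $b$, and at most $1$ elsewhere. Its $\lambda_a$-average is therefore at most $p-(1-p)\gamma=\gamma-2\Delta$. □

---

**Algorithm 1.** Decode and check, with exploration rate $\delta$.

In round $t$, let $h_j$ and $g_j$ be the hypotheses of the decoding and checking copies for column $j$.

1. Put $E_t(k)=\{j: M_{kj}\ne0,\ M_{kj}h_j(x_t)\le0\}$. Choose $a$ to minimize $\mu(E_t(a))$.
2. If $\phi_a(g(x_t))\ge0$, predict $a$. If this is wrong, give each checking copy $j$ the update $(x_t,-\lambda_{aj}M_{aj})$.
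3. If $\phi_a(g(x_t))<0$, predict $a$ with probability $1-\delta$ and each other label with probability $\delta/(K-1)$.
   - After a correct prediction of $a$, give each checking copy $j$ the update $(x_t,\lambda_{aj}M_{aj})$.
   - After a correct prediction of $b\ne a$, give each decoding copy $j\in E_t(b)$ the update $(x_t,M_{bj})$.

The *unchecked* version has no checking copies and always goes from step 1 to step 3.

---

Both versions make at most $L$ updates per round. Some of the binary labels used in step 2 may be wrong, but when $\Delta>0$ they are outweighed by the right ones.

**Lemma 2.** *The decoding copies are updated in at most $U=2R^2/(\rho\gamma^2)$ rounds. If $\Delta>0$, the checking copies are updated in at most $V=\Lambda R^2/\Delta^2$ rounds.*

*Proof.* Suppose decoding copy $j$ receives $n_j$ updates. Each contributes at least $\gamma$ to the left side of (4), so $\gamma n_j\le R\sqrt{n_j}$. Hence $\sum_j\mu_jn_j\le R^2/\gamma^2$. Every column separating $a$ and $b$ lies in $E_t(a)\cup E_t(b)$, so the choice of $a$ gives $\mu(E_t(b))\ge\rho/2$. Each round with decoding updates thus adds at least $\rho/2$ to $\sum_j\mu_jn_j$.

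Now suppose the checking copies are updated in $n$ rounds, with weights $u_{tj}$. By Claim 1 and the sign of $\phi_a(g(x_t))$, each such round has $\sum_ju_{tj}(f_j(x_t)-g_j(x_t))\ge\Delta$. Summing (4) over columns and applying the Cauchy–Schwarz inequality gives

$$n\Delta\le R\sum_j\Big(\sum_tu_{tj}^2\Big)^{1/2}\le R\sqrt{n\Lambda}.\qquad\square$$

**Theorem 1.** *Under Assumption 1, the unchecked algorithm with $\delta=\min\{1,\sqrt{KU/T}\}$ makes at most $(R/\gamma)\sqrt{8KT/\rho}$ mistakes in expectation. If $\Delta>0$, Algorithm 1 with $\delta=1/2$ makes at most*

$$\frac{\Lambda R^2}{\Delta^2}+\frac{4KR^2}{\rho\gamma^2}\tag{5}$$

*mistakes in expectation, for every $T$. Whenever $\gamma>\gamma^*(M)$, one can take $\Delta\ge(\gamma-\gamma^*(M))/2$ and $\Lambda\le L$.*

*Proof.* Condition on the history before a round. In the unchecked version, the probability of a mistake is at most $\delta$ plus $K/\delta$ times the probability of a decoding update. The expected total is therefore at most $\min\{T,\delta T+KU/\delta\}\le2\sqrt{KUT}$.

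In the checked version, a mistake in step 2 causes a checking update. In step 3 with $y_t=a$, a mistake and a checking update each have probability $1/2$. In step 3 with $y_t\ne a$, a decoding update has probability at least $1/(2K)$. The expected total is at most $V+2KU$.

Finally, taking $p=p(M)$ gives $\Delta=(2-p)(\gamma-\gamma^*)/2$. □

With full information, one can always predict $a$ and update the decoding copies after each mistake. This makes at most $U$ mistakes for every code and every $\gamma>0$. The threshold in the next section is therefore caused by the feedback.

## 5. A matching lower bound

Fix $M$ and $\gamma$, and put

$$\beta=2(\gamma-\gamma^*)_+,\qquad\sigma=\begin{cases}\min\{1,\gamma/\gamma^*\}&\text{if }\gamma^*>0,\\ \gamma&\text{if }\gamma^*=0.\end{cases}$$

Note that $\gamma\le\sigma\le1$. We first choose values for the $f_j$ so that the news "the label is not $a$" barely changes their expectations. At or below the threshold, it does not change them at all.

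**Lemma 3.** *There are a label $a$, a distribution $\nu$ on the other labels, and vectors $v^1,\dots,v^K\in[-\sigma,\sigma]^L$ such that $M_{kj}v^k_j\ge\gamma$ whenever $M_{kj}\ne0$, and*

$$\Big\|\sum_{b\ne a}\nu_bv^b-v^a\Big\|_\infty\le\beta .$$

*Proof.* Let $a$ attain the maximum in (2), and write $p=p(M)=2\gamma^*/(1+\gamma^*)$. By the minimax theorem, there is a distribution $\nu$ such that every column $j$ satisfies

$$o_j:=\nu\{b:\ j\text{ does not separate }a\text{ and }b\}\ge p.$$

If $M_{aj}=0$, set $v^b_j=\gamma M_{bj}$ for $b\ne a$, and let $v^a_j$ be the $\nu$-average of these values.

If $M_{aj}\ne0$, set $v^a_j=\gamma M_{aj}$. For $b\neq a$, set $v^b_j=-\gamma M_{aj}$ if $j$ separates $a$ and $b$, and $v^b_j=s_jM_{aj}$ otherwise. Any $s_j\in[\gamma,\sigma]$ meets the margin requirements, and

$$M_{aj}\Big(\sum_b\nu_bv^b_j-v^a_j\Big)=o_j(s_j+\gamma)-2\gamma .$$

At $s_j=\gamma$ the right side is at most $0$. At $s_j=\sigma$ it is at least $p(\sigma+\gamma)-2\gamma$. This last quantity equals $0$ if $\gamma\le\gamma^*$, and equals $-(2-p)(\gamma-\gamma^*)\ge-\beta$ otherwise. By continuity, some $s_j$ puts the right side in $[-\beta,0]$. □

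**The examples.** Let

$$m=\left\lfloor\frac1{200}\min\left\{T,\ \frac{R\sqrt T}{\sigma},\ \frac{R^2}{\beta^2}\right\}\right\rfloor,\qquad\varepsilon=\frac{4m}{T}\le\frac1{50},\tag{6}$$

and assume $m\ge1$. Take $\mathcal X=[T]$ and $x_t=t$. Draw the labels independently, with $\Pr[y_t=a]=1-\varepsilon$ and $\Pr[y_t=b]=\varepsilon\nu_b$. Set $f_j(t)=v_j^{y_t}$, so that (a) holds. Rare exceptions of this kind also drive the $\sqrt T$ rate in apple tasting (Helmbold et al., 2000).

**The weak learners.** The learners must satisfy (4) even when the booster repeats one example many times with a guessed label. They must do so without revealing the true label. To this end we give them a ball of hypotheses that can fit such guesses. Hiding a point outside a known ball is a familiar device in oracle lower bounds for convex bodies (see Brieden et al., 2001).

Identify hypotheses with vectors in $\mathbb R^T$. Let $c_j$ be the constant vector with entries $v^a_j$, and let

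$$\mathcal B_j=\{h\in[-\sigma,\sigma]^T:\ \|h-c_j\|_2\le R/4\}.$$

The learner for column $j$ runs gradient ascent on $\mathcal B_j$, starting at $c_j$. Each copy also keeps a vector $W\in\mathbb R^T$ whose entry $z$ is the sum of the signed weights it has received for instance $z$. After the first update at which

$$\langle W,f_j\rangle>\max_{h\in\mathcal B_j}\langle W,h\rangle,\tag{7}$$

the copy *unlocks* and uses the hypothesis $f_j$ from then on.

**Lemma 4.** *If $R\ge7\sigma$, these learners satisfy Assumption 1 for every outcome of the labels.*

*Proof.* Condition (7) fails on the updates preceding the one that unlocks the copy. By (3) with $D=R/2$, these updates contribute at most $(R/\sqrt2)(\sum_su_s^2)^{1/2}$ to (4). The unlocking update, if there is one, contributes at most $2\sigma$ times its weight. Later updates contribute zero. Finally, $R/\sqrt2+2\sigma\le R$. □

A booster is unlikely to unlock a copy before it has learned a good deal about $f_j$.

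**Claim 2.** *Fix $W$ and $j$. If $f_j\in[-\sigma,\sigma]^T$ has independent entries and $\|\mathbb Ef_j-c_j\|_2\le R/8$, then (7) has probability at most $\exp(-R^2/(128\sigma^2))$.*

*Proof.* The points of the cube that satisfy (7) form a convex set $S$, which we may assume is nonempty. It is disjoint from the Euclidean ball of radius $R/4$ about $c_j$, since a common point would lie in $\mathcal B_j$. Hence some unit vector $e$ has $\langle e,h-c_j\rangle\ge R/4$ for all $h\in S$. So (7) implies $\langle e,f_j-\mathbb Ef_j\rangle\ge R/8$, and Hoeffding's inequality gives the bound. □

Now fix the booster's random bits. The *locked run* is the run in which the learners ignore (7) and never unlock. It agrees with the real run until some update satisfies (7).

In the locked run, every hypothesis is determined by the updates the booster has issued. All of the booster's actions are therefore functions of the feedback bits received so far. Each history of feedback bits is an intersection of events of the form $\{y_s=k\}$ or $\{y_s\ne k\}$, one per round. Conditional on it, the labels remain independent.

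Call a correct prediction of a label other than $a$ a *discovery*. Call a history *uninformative* if it contains at most $m$ mistakes and at most $8\varepsilon m$ discoveries.

**Lemma 5.** *For every column $j$ and every uninformative history $H$ of the locked run, $\|\mathbb E[f_j\mid H]-c_j\|_2\le R/8$.*

*Proof.* Let $d_s=|\mathbb E[f_j(s)\mid H]-v^a_j|$. Lemma 3 gives the following bounds.

- If round $s$ has not been played, then $d_s\le\varepsilon\beta$.
- If $a$ was predicted correctly, then $d_s=0$.
- If $a$ was predicted incorrectly, then $d_s\le\beta$.
- If round $s$ was a discovery, then $d_s\le2\sigma$.
- If $b\ne a$ was predicted incorrectly, then $d_s\le2\sigma\Pr[y_s\ne a\mid y_s\ne b]\le2\sigma\varepsilon$.

Using $T\varepsilon^2=4\varepsilon m\le m$ and then (6),

$$\begin{aligned}\sum_sd_s^2&\le T\varepsilon^2\beta^2+m\beta^2+32\sigma^2\varepsilon m+4\sigma^2\varepsilon^2m\\&\le2\beta^2m+\frac{132\sigma^2m^2}{T}\le\Big(\frac1{100}+\frac{132}{40000}\Big)R^2<\frac{R^2}{64}.\qquad\square\end{aligned}$$

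We can now prove the main lower bound.

**Theorem 2.** *Fix any code, and any black-box booster with budget $1\le Q\le\frac14\exp(R^2/(128\sigma^2))$. There are examples and weak learners satisfying Assumption 1 on which its expected number of mistakes is at least*

$$\frac14\left\lfloor\frac1{200}\min\left\{T,\ \frac{R\sqrt T}{\sigma},\ \frac{R^2}{4(\gamma-\gamma^*)_+^2}\right\}\right\rfloor .$$

*In particular, if $\gamma\le\gamma^*(M)$, $T\ge R^2$ and $1\le Q\le\frac14e^{R^2/128}$, the bound is at least $\frac14\lfloor R\sqrt T/200\rfloor$.*

*Proof.* We may assume $m\ge1$. The condition on $Q$ implies $R>13\sigma$, so Lemma 4 applies. In the locked run, let $\tau$ be the round of the $m$th mistake, or $T$ if there are fewer than $m$ mistakes. We bound the probabilities of three events.

First, given the past, any prediction is wrong with probability at least $\varepsilon$. Hence $\varepsilon\,\mathbb E\tau\le m$, which gives $\mathbb E\tau\le T/4$ and $\Pr[\tau=T]\le1/4$.

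Second, given the past, the probability of a discovery is at most $2\varepsilon$ times the probability of a mistake. The expected number of discoveries through round $\tau$ is thus at most $2\varepsilon m$. It exceeds $8\varepsilon m$ with probability at most $1/4$.

Third, the history at the time of the $i$th update determines that update's column and the resulting vector $W$. By Lemma 5 and Claim 2, the probability that the $i$th update is issued on an uninformative history and satisfies (7) is at most $\exp(-R^2/(128\sigma^2))$. This happens for some $i\le Q$ with probability at most $1/4$.

With probability at least $1/4$, none of the three events occurs. Then all histories through round $\tau$ are uninformative, so the real run agrees with the locked run through that round and contains $m$ mistakes. Averaging over the booster's random bits gives at least $m/4$ expected mistakes. Some fixed outcome of the labels attains this bound, and that outcome fixes both the examples and the learners. □

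For a fixed code, $\sigma$ is at most a constant times $\gamma$. Theorems 1 and 2 therefore match.

**Corollary 1.** *For each code $M$ there are constants $c_M,C_M>0$ with the following property. Let $\Phi$ be the quantity (1), and suppose $LT\le Q\le\frac14\exp(c_MR^2/\gamma^2)$. Then the optimal worst-case expected number of mistakes under Assumption 1, among black-box boosters with budget $Q$, lies between $c_M\Phi-1$ and $C_M\Phi$.*

We add two remarks. First, some cap on $Q$ is necessary. The decoding copies form a full-information learner with a finite mistake bound. The reduction of Auer and Long (1999) converts it into a bandit learner with a finite mistake bound by running exponentially many copies.

Second, the formal assumption of Chen et al. (2014) asks only for an advantage once the total weight is large. If the booster is promised only this, on correctly labeled examples, then even advantage $0.98$ does not rescue a code with $\gamma^*>0$.

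To see this, take our learners at $\gamma=\gamma^*$ and wrap them as follows. The wrapper predicts the sign of the hypothesis, and it forwards an update only when the update's label disagrees with that sign. On correctly labeled examples with weights at most $B$, (4) shows that the forwarded weight $F$ satisfies $\gamma^*F\le R\sqrt{BF}$. The wrapper thus has advantage at least $0.98$ once the total weight reaches $100B(R/\gamma^*)^2$. A booster for the wrapped learners yields one for the original learners with the same budget, so the $\sqrt T$ bound of Theorem 2 still applies.

## 6. The number of binary learners

Let $L^*(K,\gamma)$ be the least length of a code with $\gamma^*(M)<\gamma$. By Theorems 1 and 2, this is the least number of binary problems that avoids the $\sqrt T$ lower bound. Throughout this section $\gamma\le1/15$. The condition $\gamma^*(M)<\gamma$ is equivalent to

$$p(M)<\theta,\qquad\text{where }\theta=\frac{2\gamma}{1+\gamma}\le\frac18 .$$

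**Lemma 6.** *If $K\ge3$, $L<K$ and $p(M)<\theta$, then $K>1/(4\gamma^2)$.*

*Proof.* It suffices to consider such a code with $K$ as small as possible. Choose pruned distributions $\lambda_a$ whose overlaps are all below $\theta$. If $j$ is not private to $a$, then $\lambda_{aj}<\theta$. A column private to $a$ separates no two of the other labels, so it is private to no other label.

If $K=3$, each $\lambda_a$ has an entry of at least $1/2$. Each label then has a private column, contradicting $L<K$. So $K\ge4$. If some label had a private column, deleting both and pruning would give a smaller example. Hence $\lambda_{aj}<\theta$ for all $a$ and $j$, and in particular $K>L>1/\theta$.

For each column $j$ and sign $s\in\{-1,1\}$, define

$$n_{js}=|\{b:M_{bj}\ne-s\}|,\qquad w_{js}=\sum_{a:\,M_{aj}=s}\lambda_{aj}\le\theta n_{js}.$$

Then $\sum_{j,s}w_{js}=K$. If $M_{aj}=s$, column $j$ fails to separate $a$ from exactly $n_{js}-1$ other labels. Summing the overlaps over ordered pairs of labels gives

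$$\sum_{j,s}w_{js}n_{js}<K+\theta K(K-1).\tag{8}$$

Let $0\le z\le K/2$. Since $n_{j,1}+n_{j,-1}\ge K$, each column has a sign with $n_{js}\ge K/2$, and for that sign $w_{js}n_{js}\ge zw_{js}$. For the other sign,

$$w_{js}n_{js}\ge w_{js}^2/\theta\ge zw_{js}-\theta z^2/4 .$$

Sum these inequalities and use (8) and $L<K$ to obtain

$$z-\theta z^2/4<1+\theta(K-1).\tag{9}$$

If $K<4/\theta$, take $z=K/2$. The left side of (9) then exceeds $K/4$, while the right side is below $2\theta K\le K/4$. This is impossible, so $K\ge4/\theta$ and we may take $z=2/\theta$. Now (9) gives

$$K>1+\theta^{-2}-\theta^{-1}=\frac1{4\gamma^2}+\frac34.\qquad\square$$

For larger $K$ we use *$r$-cover-free* families, in which no member is contained in the union of at most $r$ others.

**Lemma 7.** *If $K>1/(4\gamma^2)$ and $p(M)<\theta$, then $L=\Omega(\gamma^{-2}\log K/\log(1/\gamma))$.*

*Proof.* Let $r=\lfloor1/\theta\rfloor\ge8$ and $n=2L$. Associate with each label the set

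$$A_a=\{(j,s)\in[L]\times\{-1,1\}: M_{aj}\ne-s\}.$$

The overlaps of $a$ with any $r$ other labels sum to less than one. Some column $j$ therefore separates $a$ from all of them. The point $(j,M_{aj})$ lies in $A_a$ and in none of their sets, so the family is $r$-cover-free.

The rest is the bound of D'yachkov and Rykov (1982), for which we recall the argument of Füredi (1996). Let $t=\lceil2n/r^2\rceil$. At most $\sum_{i\le t}\binom ni$ members have a subset of size at most $t$ that lies in no other member. Any remaining member has more than $t(r-i)$ points outside the union of any $i\le r$ others. Otherwise those points could be split into $r-i$ small pieces, each covered by one further member. Thus $r+1$ remaining members would cover more than $tr(r+1)/2\ge n$ points, and so

$$K\le r+\sum_{i\le t}\binom ni .$$

Applying Lemma 6 to $\lfloor1/(4\gamma^2)\rfloor$ of the rows gives $n\ge2\lfloor1/(4\gamma^2)\rfloor\ge r^2$. Hence $t\le3n/r^2\le n$. Since $K\ge2r$,

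$$K/2\le(en/t)^t\le(er^2/2)^{6L/r^2}.$$

Taking logarithms and using $r=\Theta(1/\gamma)$ completes the proof. □

**Theorem 3.** *Let $\gamma\le1/15$ and $K\ge3$.*

1. *If $K\le1/(4\gamma^2)$, then $L^*(K,\gamma)=K$.*
2. *If $K>q^2$, where $q$ is the least prime above $1/\theta$, then $L^*(K,\gamma)<K$. Here $q^2=(1+o(1))/(4\gamma^2)$ as $\gamma\to0$.*
3. *If $K>1/(4\gamma^2)$ and $\ell=\log K/\log(1/\gamma)$, then for absolute constants $c,C>0$,*
$$c\,\ell/\gamma^2\le L^*(K,\gamma)\le C\min\{\ell^2,\log K\}/\gamma^2 .$$

*Proof.* The lower bounds are Lemmas 6 and 7, and one-versus-rest has length $K$. The other upper bounds use classical designs (Kautz & Singleton, 1964; Nisan & Wigderson, 1994). Given a family of sets of equal size, let each row be $+1$ on its set and $-1$ elsewhere. Take $\lambda_a$ to be uniform on the set of $a$. The overlaps are then the relative sizes of the intersections.

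For part 2, take $q^2+1$ of the $q^2+q$ lines in $\mathbb F_q^2$. This uses $q^2$ columns, and the overlaps are at most $1/q<\theta$. For each further label, add a row and a column that are $-1$ everywhere except where they meet. The estimate for $q$ follows from the prime number theorem.

For part 3, let $d=\lceil\ell\rceil$ and choose a prime $q$ between $d/\gamma$ and $2\lceil d/\gamma\rceil$. There are at least $K$ polynomials of degree at most $d$ over $\mathbb F_q$. Their graphs use $q^2=O(\ell^2/\gamma^2)$ columns and have overlaps at most $d/q\le\gamma<\theta$.

Alternatively, take $n=\lceil2\gamma^{-1}\log_2K\rceil$ blocks of $\lceil6/\gamma\rceil$ columns each. Let every label choose one column in each block, uniformly and independently. By the Chernoff bound, two labels share at least $\gamma n$ columns with probability at most $(e/6)^{\gamma n}\le K^{-2}$. Some outcome therefore has all overlaps at most $\gamma$. □

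Part 3 is tight up to constants when $K$ is polynomial in $1/\gamma$. Parts 1 and 2 parallel the conjecture of Erdős, Frankl and Füredi (1985) on when individual testing is optimal; see Huang and Liu (2026) and Hu and Zhang (2026) for recent proofs. We argued directly in Lemma 6 because passing to a cover-free family doubles the number of columns.

The short codes can also be made optimal in their number of mistakes.

**Theorem 4.** *Let $\gamma\le1/15$. There is a code of length $O(\min\{K,\gamma^{-2}\log K\})$ on which Algorithm 1 makes $O(KR^2/\gamma^2)$ expected mistakes under Assumption 1. If $R\ge6\gamma$ and $T\ge KR^2/\gamma^2$, then for every code and every budget, any booster makes $\Omega(KR^2/\gamma^2)$ expected mistakes in the worst case. Under the same conditions, the optimum for one-versus-rest is $\Theta(K^2R^2/\gamma^2)$.*

*Proof.* Start with one-versus-rest if $K\le\gamma^{-2}\log K$, and with the random block code otherwise. Append $\lceil16\ln K\rceil$ columns of which at least a quarter separate each pair of labels. Random signs achieve this with positive probability, by Hoeffding's inequality. Let $\mu$ be uniform on the new columns, so that $\rho=1/4$. Taking $p=\gamma$ gives $\Delta\ge\gamma/4$. We have $\Lambda=O(K)$ in the first case and $\Lambda=O(1/\gamma)=O(K)$ in the second, so (5) is $O(KR^2/\gamma^2)$. For one-versus-rest alone, apply (5) with $\rho=2/K$, $\Delta=\gamma$ and $\Lambda=K$.

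The lower bounds use the repeated-instance argument of Daniely and Helbertal (2013) and Beygelzimer et al. (2019). Finding a uniformly random label among $k$ candidates costs at least $(k-1)/2$ mistakes on average. Give each of $n=\lfloor R^2/(8\gamma^2)\rfloor$ instances an independent uniform label, and show it $K$ times in a row. Let $f_j$ equal $\gamma$ times the binary label. By (3), gradient ascent on $[-\gamma,\gamma]^n$ satisfies Assumption 1, and this learner does not depend on the labels. Every booster therefore makes at least $n(K-1)/2$ expected mistakes.

For one-versus-rest, let $n_0=\lfloor R^2/(32\gamma^2)\rfloor$ and use $\lfloor K/2\rfloor n_0$ instances in the same way. Draw each label uniformly from those used fewer than $n_0$ times so far. At least $\lceil K/2\rceil$ labels are always available. Each $f_j$ lies within distance $2\gamma\sqrt{n_0}$ of the constant function $-\gamma$, so gradient ascent on the corresponding part of the cube satisfies (4). This forces $\Omega(K^2n_0)$ mistakes. In both constructions, any remaining rounds repeat the last example. □

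## 7. Conclusion

For no-regret weak learners, each output code has an exact advantage above which black-box bandit boosting has a horizon-free mistake bound. At or below it, $\sqrt T$ mistakes are unavoidable unless the number of updates is exponential in $R^2$.

This marks out how far the framework of Chen, Lin and Lu can be extended by changing the code. Its requirement of one-versus-rest separability cannot be avoided at the horizon-free rate: above the threshold, Claim 1 combines the binary comparators into one-versus-rest separators. For small $\gamma$, its number of binary problems is exactly optimal up to $1/(4\gamma^2)$ labels, and can be made logarithmic in $K$ beyond that. We leave open a factor of at most $O(\log(1/\gamma))$ in the code length when $K$ is superpolynomial in $1/\gamma$.

## References

Allwein, E., Schapire, R., and Singer, Y. Reducing multiclass to binary: A unifying approach for margin classifiers. *JMLR*, 2000.

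Auer, P. and Long, P. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.

Beygelzimer, A., Kale, S., and Luo, H. Optimal and adaptive algorithms for online boosting. *ICML*, 2015.

Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y., and Zhang, C. Bandit multiclass linear classification: Efficient algorithms for the separable case. *ICML*, 2019.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

Chen, S.-T., Lin, H.-T., and Lu, C.-J. Boosting with online binary learners for the multiclass bandit problem. *ICML*, 2014.

Daniely, A. and Helbertal, T. The price of bandit information in multiclass online classification. *COLT*, 2013.

Dietterich, T. and Bakiri, G. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 1995.

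D'yachkov, A. and Rykov, V. Bounds on the length of disjunctive codes. *Problemy Peredachi Informatsii*, 1982.

Erdős, P., Frankl, P., and Füredi, Z. Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.*, 1985.

Füredi, Z. On $r$-cover-free families. *J. Combin. Theory Ser. A*, 1996.

Helmbold, D., Littlestone, N., and Long, P. Apple tasting. *Information and Computation*, 2000.

Hu, Y. and Zhang, L. A proof of the strong Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.24442, 2026.

Huang, X. and Liu, H. The asymptotic Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.22021, 2026.

Kakade, S., Shalev-Shwartz, S., and Tewari, A. Efficient bandit algorithms for online multiclass prediction. *ICML*, 2008.

Kautz, W. and Singleton, R. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory*, 1964.

Nisan, N. and Wigderson, A. Hardness vs randomness. *JCSS*, 1994.

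Streeter, M. and McMahan, H. B. Less regret via online conditioning. arXiv:1002.4862, 2010.

Ubaru, S. and Mazumdar, A. Multilabel classification with group testing and codes. *ICML*, 2017.

Wu, C. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

Zhang, D., Jung, Y. H., and Tewari, A. Online multiclass boosting with bandit feedback. *AISTATS*, 2019.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
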